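\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Dec}{Dec}

\begin{document}

\title{Local Maxima of the Restricted Likelihood in Mixture-based Spatial Covariance Estimation: Worst-case Accuracy and a Dimension Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian scale mixtures are a flexible model for isotropic spatial covariance functions. However, their likelihood is not concave, and the algorithms used to fit them seek only stationary points. In this work, we determine how inaccurate a stationary point of the restricted (REML) likelihood can be when a Gaussian field from the model is observed once at $n$ sites in $\R^d$. Suppose that $d\le L$ and that three quantities are at most $e^L$: the sample size, the ratio of the largest to the smallest distance, and the ratio of the largest permitted variance to the smallest eigenvalue of the true covariance matrix. Put $R=\exp\sqrt{dL\log(eL/d)}$. For arbitrary such sites and arbitrary covariates, with probability at least $1-1/R$, every stationary point is within $R^C$ of the global maximum in log-likelihood and within $R^C$ of the truth in total Kullback--Leibler divergence. Conversely, for all large $L$ and every $d\le L$, we construct a design, with many covariates, on which a local maximum misses both targets by $R^c$ with high probability. Here $c$ and $C$ are absolute constants. Thus, for $L$ of order $\log n$, the worst-case error is $n^{o(1)}$ exactly when $d=o(\log n)$. The upper bound extends to finite grids and approximate stationary points, and gives an iteration bound for Fisher scoring. In contrast, the unrestricted profile likelihood can have a local maximum $n^{1-o(1)}$ below its global maximum, already on the line with only an intercept.
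\end{abstract}

\noindent\textbf{Keywords:} Spatial Covariance Estimation, Gaussian Scale Mixtures, Restricted Maximum Likelihood, Multimodality, Fisher Scoring

\section{Introduction}

Maps of disease burden, population size and environmental exposure are often produced by kriging from one irregularly sampled realization of a spatial process. The predictions and their standard errors depend on a covariance function that has to be estimated from the same data. Likelihood methods are the usual choice, but the Gaussian likelihood is not concave in the covariance matrix. Therefore, the map that is reported may depend on where the optimizer was started.

This issue is pressing for nonparametric models. To estimate the sizes of HIV key populations, \citet{SSBB} fit the class of isotropic covariance functions valid in every dimension, which are the scale mixtures of Gaussian kernels \citep{Sch}. They prove that a global maximizer exists when the scales are bounded, and compute their estimate by a local descent method with a hundred mixture weights. This method showed no failures in their experiments, while fits with three or four parameters often failed. Their theory leaves open whether the point at which it stops is a good estimate.

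In this paper, we study all stationary points of the restricted likelihood \citep{PT} at once. We assume Gaussian data and an upper bound on the variance. The design and the true covariance enter only through the dimension $d$ and a logarithmic measure $L$ of dynamic range, which is of order $\log n$ in standard fixed-domain and increasing-domain settings. For $d\le L$, we show that the error of the worst stationary point, in the worst case over sites and covariates, is
\begin{equation}\label{eq:rate}
\exp\Big\{\Theta\Big(\sqrt{dL\log(eL/d)}\Big)\Big\}.
\end{equation}
The error is measured by the loss in log-likelihood or by the Kullback--Leibler divergence for the whole sample. Hence, for fixed $d$, $L=O(\log n)$ and a correctly specified model, every local maximum has divergence $n^{-1+o(1)}$ per site with high probability. Although the covariance class is the same in all dimensions, this conclusion fails when $d$ is of order $\log n$.

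\subsection{Related Work}

Multimodality of spatial likelihoods was reported by \citet{WR} and examined by \citet{MW}. Both the ordinary and the restricted likelihood can have several maxima even in the one-way layout \citep{GDP}. This distinguishes mixtures of covariances from mixtures of densities, where concavity lets the gradient certify global optimality \citep{Lin}.

For Gaussian scale mixtures, \citet{CLW} use weighted least squares, and \citet{WG} prove increasing-domain consistency for the global maximizer of a sieve likelihood. Positive results on local optimization are available for replicated data. \citet{ZUR} show that suitably started hill climbing succeeds in linear covariance models when the number of replicates is a sufficient multiple of the matrix size. \citet{BW} show that the Toeplitz likelihood has a single stationary point when the sample covariance matrix equals the truth or is close to it. Our starting point is the same population identity as theirs. However, with one realization the sample covariance matrix has rank one, so these results do not apply. We are not aware of an earlier guarantee for the stationary points of the scale-mixture likelihood.

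The aim of proving that stationary points are accurate, without proving that they are unique, follows \citet{LW}. Our upper bound uses the nesting of rescaled Gaussian kernels \citep{VZ}, the classical entropy bound for analytic functions \citep{KT}, and a small-ball argument in the spirit of \citet{Men}. The obstacle is that a single contrast that happens to be small can hold the optimizer far from the truth. Small-ball probabilities for one contrast decay only polynomially, whereas the model has a continuum of variance components. We show that only about \eqref{eq:rate} contrasts need to be examined. Our lower bound builds that many competing contrasts into one design.

Section~\ref{sec:method} describes the model and the algorithm. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:lower} gives the matching lower bound and the example for the profile likelihood. Several technical proofs are in the Appendix.

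\section{Methodology}\label{sec:method}

Throughout, $c,C$ denote positive absolute constants whose values may change. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $A\preceq A'$ when $A'-A$ is positive semi-definite.

\subsection{Gaussian Scale-Mixture Model}

Let $\s_1,\dots,\s_n\in\R^d$, $n\ge2$, be distinct sites, with smallest distance $\delta$ and largest distance $\Delta$. We observe $\Y\sim N_n(\X\beta,\Sigma_0)$, where $\X$ has rank $p<n$. The case $p=0$ corresponds to a known mean. Define
\[
K_t=\big(e^{-t\|\s_i-\s_j\|^2}\big)_{i,j\le n}\quad(0\le t<\infty),\qquad K_\infty=I.
\]
Thus $t^{-1/2}$ is the range parameter, and $t=\infty$ is the nugget. For a variance bound $V>0$, let
\[
\cH=\Big\{\int_{[0,\infty]}K_t\,d\mu(t):\ \mu\ge0,\ \mu([0,\infty])\le V\Big\}.
\]
This set is the convex hull of $0$ and a compact curve, so it is compact. The fitted model is any closed convex set $\cC\subseteq\cH$. Examples are $\cH$ itself and, subject to the variance bound, the compact-support and finite-grid models of \citet{SSBB}.

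\subsection{Restricted Likelihood and Computation}

Let the columns of $Q$ be an orthonormal basis for the orthogonal complement of the column space of $\X$. Put $y=Q^\top\Y$ and $S=Q^\top\Sigma Q$, and define $S_0,S_*,S'$ from $\Sigma_0,\Sigma_*,\Sigma'$ in the same way. Up to a constant, the negative restricted log-likelihood is
\[
\cL(\Sigma)=\tfrac12\log|S|+\tfrac12y^\top S^{-1}y,
\]
with $\cL=\infty$ if $S$ is singular. We measure estimation error by the divergence between the laws of $y$,
\[
\KL(\Sigma)=\tfrac12\big\{\tr(S^{-1}S_0-I)-\log|S^{-1}S_0|\big\}.
\]
For $\Sigma\in\cC$ with $S$ nonsingular, define the \emph{scoring decrement}
\begin{equation}\label{eq:dec}
\Dec(\Sigma)=\max_{\Sigma'\in\cC}\Big\{-\partial\cL(\Sigma)[\Sigma'-\Sigma]-\tfrac14\big\|S^{-1/2}(S'-S)S^{-1/2}\big\|_F^2\Big\},
\end{equation}
where $\partial\cL(\Sigma)[\cdot]$ is the directional derivative. We call $\Sigma$ \emph{stationary} if $\partial\cL(\Sigma)[\Sigma'-\Sigma]\ge0$ for all $\Sigma'\in\cC$, or equivalently if $\Dec(\Sigma)=0$. Every local maximum of the restricted likelihood is stationary.

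Fisher scoring finds a maximizer $\Sigma'$ in \eqref{eq:dec} and moves to $\Sigma^+=\Sigma+\lambda(\Sigma'-\Sigma)$. The step $\lambda$ is the largest of $1,1/2,1/4,\dots$ satisfying
\begin{equation}\label{eq:armijo}
\cL(\Sigma^+)-\cL(\Sigma)\le\tfrac12\lambda\,\partial\cL(\Sigma)[\Sigma'-\Sigma].
\end{equation}
On a finite grid, \eqref{eq:dec} is a convex quadratic program. This is the algorithm of \citet{SSBB} applied to the restricted likelihood, with the variance bound added and their optional ridge term omitted.

\section{Theoretical Properties of the Stationary Points}\label{sec:upper}

We compare stationary points with a fixed $\Sigma_*\in\cC$. For a correctly specified model, $\Sigma_*=\Sigma_0$.

\begin{assumption}[Assumptions on the design and the covariance]\label{as}
For some $L\ge\max(d,3)$:
\begin{enumerate}
\item (Design): $n\le e^L$ and $\Delta/\delta\le e^L$.
\item (Conditioning): $\Sigma_*\succeq Ve^{-L}I$.
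\item (Approximation): $W=S_*^{-1/2}S_0S_*^{-1/2}$ satisfies $\frac12I\preceq W\preceq2I$.
\end{enumerate}
\end{assumption}

We write $\xi=\|W-I\|_F$ for the approximation error, which vanishes if $\Sigma_*=\Sigma_0$. No condition is placed on $\X$. Bounding row sums gives
\begin{equation}\label{eq:white}
\|K_t-I\|\le1/2\qquad\text{for }t\ge\delta^{-2}\log(2n).
\end{equation}
Suppose that $V$, $\Delta$ and $1/\delta$ grow at most polynomially in $n$, and that $d=O(\log n)$. Then $L=O(\log n)$ is permissible for any fixed mixture with a nugget. By \eqref{eq:white}, it is also permissible for a fixed Mat\'ern covariance without a nugget, whose mixing measure has a polynomial tail.

For $H\ge L$, define
\[
r(H)=\sqrt{dH\log(eH/d)},\qquad R=e^{r(L)}.
\]
The function $r$ is increasing, and $\sqrt H\le r(H)\le H$. In the rest of this section, Assumption~\ref{as} holds and units are chosen so that $V=\delta=1$.

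\subsection{Two Coverings of the Mixture Class}

We first compare kernels at nearby scales.

\begin{lemma}\label{lem:scale}
The matrix $t^{d/2}K_t$ is nondecreasing in $t\in(0,\infty)$ with respect to $\preceq$. If $H\ge L$ and $0<t\le t'\le(1+\epsilon)t$, then $K_{t'}\preceq e^{6H\epsilon}K_t+e^{-H}I$.
\end{lemma}

\begin{proof}
The first claim follows from the Fourier representation
\[
t^{d/2}v^\top K_tv=(4\pi)^{-d/2}\int_{\R^d}e^{-\|\omega\|^2/(4t)}\Big|\sum_jv_je^{i\omega^\top\s_j}\Big|^2d\omega.
\]
Considering $x\le6H$ and $x>6H$ separately gives $e^{-x}\le e^{6H\epsilon}e^{-(1+\epsilon)x}+e^{-3H}e^{-x/2}$. With $x=\|\omega\|^2/(4t')$, this yields $K_{t'}\preceq e^{6H\epsilon}K_t+e^{-3H}2^{d/2}K_{2t'}$. Finally, $2^{d/2}\|K_{2t'}\|\le2^{d/2}n\le e^{2H}$.
\end{proof}

The first covering is very coarse but has few cells. It is the source of the rate \eqref{eq:rate}.

\begin{lemma}\label{lem:coarse}
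Let $H\ge L$ and $r=r(H)$. Then $\cH$ can be divided into at most $e^{Cr}$ cells such that any $\Sigma,\Sigma'$ in the same cell satisfy $\Sigma+e^{-H}I\preceq e^{Cr}(\Sigma'+e^{-H}I)$.
\end{lemma}

\begin{proof}
Write $A\approx A'$ if $e^{-Cr}A\preceq A'\preceq e^{Cr}A$. Let $t_j=e^{-4H}(1+r/H)^j$ for $0\le j\le M$, where $t_M$ is the first of these points above $\log(2n)$. Then $t_M\le e^H$ and $M\le CH^2/r$.

Round each $t\ge t_0$ down to a grid point $t_j$, and round $t<t_0$ to $t_0$. In each case $K_t+e^{-H}I\approx K_{t_j}+e^{-H}I$. This follows from Lemma~\ref{lem:scale} for $t_0\le t<t_M$, from \eqref{eq:white} for $t\ge t_M$, and from $\|K_t-K_{t_0}\|\le n\Delta^2t_0\le e^{-H}$ for $t<t_0$. Integrate against a representing measure of $\Sigma$, and use $I\approx K_{t_M}$. We obtain
\[
\Sigma+e^{-H}I\approx\sum_{j=0}^M\theta_jK_{t_j},\qquad \theta_j\ge0,\quad\theta_M\ge e^{-H},\quad\sum_j\theta_j\le2.
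\]
Put $G_j=t_j^{d/2}K_{t_j}$, $G_{-1}=0$ and $T_j=\sum_{i\ge j}\theta_it_i^{-d/2}$. Summation by parts gives
\[
\sum_j\theta_jK_{t_j}=\sum_jT_j(G_j-G_{j-1}),
\]
and every increment $G_j-G_{j-1}$ is positive semi-definite. Hence the integer sequence $(\lfloor r^{-1}\log T_j\rfloor)_j$ determines $\Sigma+e^{-H}I$ up to $\approx$. We use this sequence to label the cell of $\Sigma$.

The sequence is nonincreasing. Since $e^{-2dH}\le T_j\le e^{3dH}$, its values lie in a fixed set of $k=\lceil5dH/r\rceil+1$ integers. The number of labels is therefore at most
\[
\binom{M+1+k}{k}\le(CH/d)^k\le\exp\Big\{C\frac{dH}{r}\log\frac{eH}{d}\Big\}=e^{Cr}.\qedhere
\]
\end{proof}

The second covering is accurate but much larger. Its proof is in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:fine}
For each fixed $C_0$, there is a set $\mathcal N\subset\cH$ with $\log|\mathcal N|=O(L^3)$ that approximates every member of $\cH$ entrywise to within $e^{-C_0L}$.
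\end{lemma}

\subsection{Accuracy of All Stationary Points}

We standardize by $\Sigma_*$. Let $\cT(A)=S_*^{-1/2}Q^\top AQS_*^{-1/2}$ and $Z=S_*^{-1/2}y\sim N(0,W)$. For $\Sigma\in\cH$ with $S$ nonsingular, put
\[
B=\cT(\Sigma)^{-1},\qquad F=\|B-I\|_F,\qquad\Lambda=\max(1,\|B\|).
\]
Since $\Sigma\preceq nI\preceq e^{2L}\Sigma_*$, we have $B\succeq e^{-2L}I$. Moreover,
\begin{equation}\label{eq:lik}
2\{\cL(\Sigma)-\cL(\Sigma_*)\}=Z^\top(B-I)Z-\log|B|.
\end{equation}
A large $\Lambda$ means that $\Sigma$ greatly understates the variance of some contrast. The next lemma shows that the data reveal this, simultaneously for all $\Sigma$.

\begin{lemma}\label{lem:test}
Let $\rho_H=e^{Cr(H)}$ for a sufficiently large $C$. For each $\Sigma\in\cH$ with $1<\Lambda<\infty$ and each integer $H\ge L+\log\Lambda$, there is a nonrandom unit vector $v=v(\Sigma,H)$ with $v^\top B^{-1}v\le\rho_H/\Lambda$. With probability at least $1-1/(4R)$, all these vectors satisfy $|v^\top Z|\ge1/\rho_H$.
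\end{lemma}

\begin{proof}
Choose one $\Sigma'$ in each cell of Lemma~\ref{lem:coarse}. For every $\Sigma$ in that cell, use the same unit eigenvector $v$ for the smallest eigenvalue of $\cT(\Sigma'+e^{-H}I)$. Since $\cT(e^{-H}I)\preceq I/\Lambda$, two applications of Lemma~\ref{lem:coarse} give
\[
v^\top\cT(\Sigma)v\le e^{Cr(H)}\lambda_{\min}\{\cT(\Sigma+e^{-H}I)\}\le2e^{Cr(H)}/\Lambda.
\]
The variance of $v^\top Z$ is at least $1/2$, so $P(|v^\top Z|<x)\le2x$. Take a union bound over the cells and over $H$. The failure probability is at most $\sum_{H\ge L}e^{-C'r(H)}$, where $C'$ can be made as large as we wish by increasing the constant in $\rho_H$. As $r(H)\ge\max\{r(L),\sqrt H\}$, this is at most $1/(4R)$.
\end{proof}

We now state the main upper bound.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{as} holds. With probability at least $1-1/R$, the function $\cL$ attains its minimum on $\cC$, and every $\Sigma\in\cC$ with $S$ nonsingular satisfies
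\begin{equation}\label{eq:main}
\KL(\Sigma)+\Big\{\cL(\Sigma)-\min_{\cC}\cL\Big\}\le R^C\{1+\xi^2+\Dec(\Sigma)\}.
\end{equation}
In particular, if $\Sigma_*=\Sigma_0$, both terms on the left are at most $R^C$ at every stationary point.
\end{theorem}

\begin{proof}
Define $\Gamma(B)=Z^\top(B^2-B)Z-\tr(B-I)$. Differentiating gives $\partial\cL(\Sigma)[\Sigma_*-\Sigma]=-\Gamma(B)/2$. Taking $\Sigma'=\Sigma+\lambda(\Sigma_*-\Sigma)$ in \eqref{eq:dec}, we obtain
\begin{equation}\label{eq:star}
\Dec(\Sigma)\ge\lambda\Gamma(B)/2-\lambda^2F^2/4,\qquad0\le\lambda\le1.
\end{equation}
We work on the event of Lemma~\ref{lem:test} and the event $\|Z\|^2\le8nR\le e^{3L}$. By Markov's inequality, the latter fails with probability at most $1/(4R)$.

\emph{Step 1: very large $\Lambda$.} Suppose $\Lambda>e^{C_1L}$, and take $H=\lceil L+\log\Lambda\rceil$. Then $d/H\le1/C_1$, so $r(H)/H$ is small when $C_1$ is large. Fix $C_1$ so that $\rho_H$, $n$ and $\|Z\|^2$ are all at most $\Lambda^{0.01}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:test},
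\begin{equation}\label{eq:large}
Z^\top BZ\ge\frac{(v^\top Z)^2}{v^\top B^{-1}v}\ge\Lambda^{0.97},\qquad
Z^\top B^2Z\ge\frac{(Z^\top BZ)^2}{\|Z\|^2}\ge\Lambda^{1.93}.
\end{equation}
Thus $\Gamma(B)\ge\Lambda^{1.9}$, while $F^2\le\Lambda^{2.01}$. Taking $\lambda=\Lambda^{-0.2}$ in \eqref{eq:star} gives $\Dec(\Sigma)\ge\Lambda^{1.5}$. Since $-2nL\le\log|B|\le n\log\Lambda$, we also have
\begin{equation}\label{eq:coercive}
\Lambda^{0.9}\le\cL(\Sigma)-\cL(\Sigma_*)\le\Lambda^{1.1},\qquad\KL(\Sigma)\le\Lambda^{1.1}.
\end{equation}
In particular, $\cL$ tends to infinity as $S$ approaches a singular matrix. Hence its minimum on $\cC$ is attained.

\emph{Step 2: concentration on a net.} Take the net of Lemma~\ref{lem:fine} with $C_0$ much larger than $C_1$, and keep its members with $\Lambda\le2e^{C_1L}$. We use the Hanson--Wright inequality \citep{RV}: for a standard normal vector $\zeta$, a symmetric matrix $A$ and $x>0$,
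\[
P\big\{|\zeta^\top A\zeta-\tr A|>C(\sqrt x\|A\|_F+x\|A\|)\big\}\le2e^{-x}.
\]
Together with the normal tail bound, it gives a number $1\le u\le CL^3$ with the following property. For any fixed list of $3|\mathcal N|$ symmetric matrices $A$ and $|\mathcal N|$ vectors $h$, with probability at least $1-1/(4R)$, all of them satisfy
\begin{equation}\label{eq:conc}
|Z^\top AZ-\tr(WA)|\le\sqrt u\|A\|_F+u\|A\|,\qquad|h^\top Z|\le\sqrt u\|h\|.
\end{equation}
Put $H=\lceil(C_1+2)L\rceil$ and $\rho=\max(\rho_H,32u)\le R^C$. For each net point, we list $B-I$ and $B^2-B$. If $\Lambda\ge\rho^{18}$, we also define
\[
\tau=\Lambda\rho^{-4},\qquad T=\Lambda\rho^{-6},\qquad B_T=\min(B,T),\qquad\Pi=1[B>\tau],
\]
where functions of $B$ act on its eigenvalues. In this case we also list $B_T^2-B_T$ and $(I-\Pi)v$, with $v=v(\Sigma,H)$. From now on we assume \eqref{eq:conc}.

Let $b_i$ be the eigenvalues of $B$, and let $w_i\ge1/2$ be the diagonal entries of $W$ in a corresponding eigenbasis. Then
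\[
E\,\Gamma(B)=\sum_i\{w_i(b_i-1)^2+(w_i-1)(b_i-1)\}\ge F^2/2-\xi F.
\]
Since $\|B^2-B\|_F\le\Lambda F$ and $\|B^2-B\|\le\Lambda^2$, \eqref{eq:conc} gives
\begin{equation}\label{eq:bulk}
\Gamma(B)\ge F^2/4-2\xi^2-3u\Lambda^2.
\end{equation}
The same argument gives $\Gamma(B_T)\ge-2\xi^2-3uT^2$.

\emph{Step 3: removing the term in $\Lambda^2$.} We claim that every net point satisfies
\begin{equation}\label{eq:key}
\Gamma(B)\ge\rho^{-12}F^2-2\xi^2-\rho^{37}.
\end{equation}
This follows from \eqref{eq:bulk} if $F^2\ge\rho\Lambda^2$ or $\Lambda<\rho^{18}$. Suppose neither holds. With $q(b)=b^2-b$, write
\[
\Gamma(B)=\Gamma(B_T)+Z^\top\{q(B)-q(B_T)\}Z-\tr(B-B_T).
\]
The first term is at least $-2\xi^2-\Lambda^2\rho^{-11}$. For the last term,
\[
\tr(B-B_T)\le2F^2/T\le2\rho^7\Lambda\le2\Lambda^2\rho^{-11}.
\]
For the middle term, note that $\|(I-\Pi)v\|^2\le\tau\,v^\top B^{-1}v\le\rho^{-3}$. Lemma~\ref{lem:test} and \eqref{eq:conc} therefore give
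\[
\|\Pi Z\|\ge|v^\top Z|-|v^\top(I-\Pi)Z|\ge\rho^{-1}-\sqrt u\,\rho^{-3/2}\ge1/(2\rho).
\]
As $q(B)-q(B_T)\succeq\tau^2\Pi/2$, the middle term is at least $\Lambda^2\rho^{-10}/8$. Adding the three bounds and using $\rho\ge32$, we get $\Gamma(B)\ge\Lambda^2\rho^{-11}-2\xi^2$. This implies \eqref{eq:key}.

\emph{Step 4: conclusion.} Any $\Sigma$ with $\Lambda\le e^{C_1L}$ has a retained net point with $\|B-B'\|\le2e^{(2C_1+2-C_0)L}$. Since $n$ and $\|Z\|^2$ are at most $e^{3L}$, for large $C_0$ every such $\Sigma$ satisfies \eqref{eq:key} with $\rho^{38}$ in place of $\rho^{37}$, and also
\[
|Z^\top(B-I)Z-\tr\{W(B-I)\}|\le2uF+1.
\]
Taking $\lambda=\rho^{-12}$ in \eqref{eq:star} gives $F^2\le R^C\{1+\xi^2+\Dec(\Sigma)\}$.

Let $\eta(A)=\tr(A-I)-\log|A|$. The lower bounds on $B$ and $W$ imply $\eta(B)\le CLF^2$ and $\eta(W)\le\xi^2$. Consequently,
\begin{align*}
2\KL(\Sigma)&=\eta(B)+\eta(W)+\tr\{(W-I)(B-I)\}\le CLF^2+\xi^2+\xi F,\\
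2|\cL(\Sigma)-\cL(\Sigma_*)|&\le CLF^2+\xi F+2uF+1,
\end{align*}
where the second line uses \eqref{eq:lik}. Together with Step 1, this bounds $\KL(\Sigma)+|\cL(\Sigma)-\cL(\Sigma_*)|$ by the right side of \eqref{eq:main} for all $\Sigma\in\cC$ with $S$ nonsingular. Applying the same bound to a global minimizer, whose decrement is zero, completes the proof.
\end{proof}

The decrement is computed at every scoring iteration, so \eqref{eq:main} justifies a stopping rule. The following corollary is proved in Appendix~\ref{app:upper}.

\begin{corollary}\label{cor:alg}
On the event of Theorem~\ref{thm:upper}, start Fisher scoring at any point of $\cC$ with $S$ nonsingular, possibly chosen from the data. Let $q_0$ be the initial value of $y^\top S^{-1}y$. Within $C(q_0+nL)^2$ iterations the algorithm reaches a point with $\Dec\le1$. At this point, both terms on the left of \eqref{eq:main} are at most $R^C(1+\xi^2)$.
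\end{corollary}

\begin{remark}[Kriging]
Order the sites so that the first $p$ rows of $\X$ have rank $p$. For $k>p$, predict the $k$th observation from its predecessors by universal kriging with $\Sigma$. Let $v_k$ be the nominal error variance, $e_k$ the actual mean squared error on an independent copy of the field, and $v_k^0$ the optimal error variance. The prediction errors are contrasts that are uncorrelated under $\Sigma$, so
\[
2\KL(\Sigma)=\sum_{k>p}\Big\{\frac{e_k-v_k^0}{v_k}+\Big(\frac{v_k^0}{v_k}-1-\log\frac{v_k^0}{v_k}\Big)\Big\}.
\]
Both parts of each summand are nonnegative. Hence, on the event of Theorem~\ref{thm:upper} and for $0<\epsilon<1$, any stationary point makes $e_k/v_k^0$ and $v_k/v_k^0$ lie within $\epsilon$ of one at all but $R^C(1+\xi^2)/\epsilon^2$ sites.
\end{remark}

\section{Designs with Poor Local Maxima}\label{sec:lower}

\subsection{A Matching Lower Bound}

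We construct many contrasts such that the variance of any one of them can be made very small while all the others remain bounded away from zero. One of these contrasts will be very small by chance, and it will trap the likelihood. The building block is a linear filter, which is constructed in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:filter}
There is an absolute constant $m_0\ge30$ with the following property. For an integer $m\ge m_0$, let $\gamma=e^{40m^2}$ and $M=\lceil\gamma^m\rceil$. There are weights on the points $\{l/M:0\le l<(m+1)M\}$, with absolute sum at most $e^m$, such that the variance $\phi(t)$ of the weighted sum under the kernel $e^{-th^2}$ satisfies
\[
\phi(1)=1,\qquad\phi(t)\le(5mt)^m,\qquad\phi(t)\le e^{2m}\max(t^{-1/2},\gamma^{-m}).
\]
Moreover, $t^{1/2}\phi(t)$ is nondecreasing.
\end{lemma}

\begin{theorem}\label{thm:lower}
For all sufficiently large $L$ and every $1\le d\le L$, there are sites in $\R^d$, a covariate matrix $\X$, a bound $V$ and a covariance $\Sigma_0\in\cH$ with a unit nugget such that the following hold. Assumption~\ref{as} is satisfied with $\Sigma_*=\Sigma_0$. With probability tending to one as $L\to\infty$, uniformly in $d$, the restricted likelihood has a local maximum $\hat\Sigma$ over $\cH$ with
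\[
\cL(\hat\Sigma)-\cL(\Sigma_0)\ge R^c\qquad\text{and}\qquad\KL(\hat\Sigma)\ge R^c.
\]
\end{theorem}

\begin{proof}
For $m\ge m_0$, put
\[
J=\lceil dm^3/\log m\rceil,\qquad N=m^J,\qquad N'=\lceil N^{1.1}\rceil,\qquad V=N^{23},\qquad L_0=dm^6/\log m.
\]
Then $dm^3\le\log N\le1.1dm^3$. Our design will satisfy Assumption~\ref{as} for every $L\ge C_2L_0$, where $C_2$ is absolute. Given $L$, take the largest $m$ with $C_2L_0\le L$. If no $m\ge m_0$ qualifies, take $m=m_0$ and work in a subspace of the largest dimension that qualifies. This changes $d$ by at most a constant factor. In both cases,
\[
L\asymp L_0,\qquad\log m\asymp\log(eL/d),\qquad\log N\asymp r(L).
\]
It therefore suffices to prove both bounds with $cN'$ in place of $R^c$. As $L\to\infty$, we have $N\to\infty$ and $md\to\infty$, while $J$ and $m$ are $N^{o(1)}$.

\emph{Step 1: filters at many scales.} Use indices $i=(k,l)$, with block $1\le k\le2J$ and position $0\le l\le m$. Set
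\[
t_i=\gamma^{3mk+l},\qquad w_i=(e^{3m}\gamma^{-1/2})^{ld}\in[\gamma^{-md/2},1].
\]
A filter of type $i$ is the $d$-fold tensor product of the filter in Lemma~\ref{lem:filter}, with its sites scaled by $t_i^{-1/2}$ and its weights multiplied by $w_i^{1/2}$. Its variance under a mixing measure $\mu$ is
\[
g_i(\mu)=w_i\int\phi(t/t_i)^d\,d\mu(t).
\]
Since $t^{1/2}\phi(t)$ is nondecreasing, every $\mu$ satisfies
\begin{equation}\label{eq:dom}
g_{k,l'}\le e^{3md(l'-l)}g_{k,l}\le N^{0.1}g_{k,l}\qquad(l'>l).
\end{equation}

We need a partial converse. Call a vector $g$ \emph{admissible} if $N^{-2}\le g_i\le N$ for all $i$ and $g_{k,l'}\le C_3g_{k,l}$ for $l'>l$, where $C_3$ is a sufficiently large fixed constant. We claim that, for large $L$, every admissible vector equals $g(\mu)$ for a measure of mass at most $N^{22}$.

The measure $\sum_i\theta_iw_i^{-1}\delta_{t_i}$ has $g=A\theta$, where $A_{ii'}=(w_i/w_{i'})\phi(t_{i'}/t_i)^d$ and $A_{ii}=1$. If $i=(k,l)$ and $i'=(k,l')$ with $l'>l$, Lemma~\ref{lem:filter} gives $A_{ii'}\le e^{-md(l'-l)}$. Every other off-diagonal entry is at most $e^{2md}\gamma^{-md/2}\le N^{-10}$. Indeed, for $l'<l$ in the same block, $w_i\le w_{i'}$ and $\phi\le(5m/\gamma)^m$. For different blocks, the scales differ by a factor of at least $\gamma^{2m}$, so $\phi\le e^{2m}\gamma^{-m}$. Hence an admissible $g$ satisfies $(A-I)g\le g/3$ coordinatewise. Since $A-I$ has nonnegative entries, $\theta=\sum_{j\ge0}(I-A)^jg$ converges, solves $A\theta=g$, and lies between $g/2$ and $3g/2$. As $w_i^{-1}\le N^{20}$, the claim follows.

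\emph{Step 2: the design.} Each contrast is a sum of filters, and every filter has its own sites. We specify a contrast by the sum of the variances of its filters. There are three kinds:
\begin{enumerate}
\item for each $a\in\{1,\dots,m\}^J$, one contrast $y_a$ with $v_a=\sum_{j=1}^J(g_{2j-1,a_j}+g_{2j,m+1-a_j})$;
\item for each $1\le j\le J$ and $0\le l\le m$, a group of $N'$ contrasts with $\psi_{j,l}=g_{2j-1,l}+g_{2j,m-l}$;
\item one group of $N'$ contrasts with $\chi=g_{1,0}+g_{2,0}$.
\end{enumerate}
Place the filters along the first axis with gaps $e^{L_0}$. Let the columns of $\X$ span the orthogonal complement of the coefficient vectors of these contrasts. Then $\cL$ is their negative log-likelihood, up to an additive constant.

A unit nugget contributes at most $N^{-10}$ to each $g_i$. By Step 1, we can complete it to a true measure $\mu_0$ with $g_i(\mu_0)=1/2$ for all $i$. We have $n\le N^C$, $\log(\Delta/\delta)=O(L_0)$ and $\Sigma_0\succeq I$. This verifies Assumption~\ref{as}.

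Under $K_t$, the covariance of two different filters is at most $e^{2md}\exp(-e^{L_0})$ in absolute value if $t\ge e^{-L_0}$. Otherwise it is at most $(5me^{-L_0})^{md}$, by the Cauchy--Schwarz inequality. Both bounds are eventually smaller than $e^{-C'L}$ for every fixed $C'$. Thus, uniformly over $\cH$, the covariance matrix of the contrasts is diagonal with the entries listed above, up to an error that is also eventually smaller than every $e^{-C'L}$.

In particular, the data are within total variation distance $o(1)$ of independent normal variables, with variance $J$ for the first kind and variance $1$ for the others. Let $\hat\sigma_G^2$ be the mean square in group $G$. With probability tending to one,
\begin{equation}\label{eq:luck}
\min_ay_a^2\le N^{-1.9},\qquad\sum_ay_a^2\le2JN,\qquad\sum_a\log y_a^2\ge0,\qquad\max_G|\hat\sigma_G^2-1|\le N^{-1/2}.
\end{equation}
The first statement holds because each of $N$ independent trials succeeds with probability at least $cN^{-0.95}J^{-1/2}$. The others follow from Chebyshev's inequality. We assume \eqref{eq:luck} and the event of Theorem~\ref{thm:upper}.

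Let $f(x)=\log x+1/x-1\ge0$, let $v_G$ be the variance $\psi_{j,l}$ or $\chi$ of group $G$, and define
\[
\Phi(g)=\sum_a\Big(\log v_a+\frac{y_a^2}{v_a}\Big)+N'\sum_Gf(v_G/\hat\sigma_G^2).
\]
The first sum is always nonnegative, by \eqref{eq:luck} and $\log v+y^2/v\ge\log y^2$. Up to an additive term that depends only on the data, $2\cL=\Phi(g(\mu))+o(1)$. This holds uniformly over measures whose contrast covariance matrix has smallest eigenvalue at least $e^{-C'L}$, for any fixed $C'$. At the truth, $\Phi=o(N')$.

\emph{Step 3: a constrained minimizer.} Fix $a$ with $y_a^2\le N^{-1.9}$. Put $\epsilon=N^{-3/2}$ and $\epsilon'=\epsilon/(200J)$, and let
\[
\mathcal R=\{\Sigma\in\cH:v_a\le\epsilon\},\qquad
\mathcal O=\bigcup_{j=1}^J\big(\{(2j-1,l):l\ge a_j\}\cup\{(2j,l):l\ge m+1-a_j\}\big).
\]
Note that $v_a$ is a linear function of $\Sigma$. On $\mathcal R$, \eqref{eq:dom} gives $g_i\le N^{0.1}\epsilon$ for all $i\in\mathcal O$. Two facts follow from the definitions. First, each $\psi_{j,l}$ contains exactly one index outside $\mathcal O$, and every index occurs in some $\psi_{j,l}$. Second, each $v_{a'}$ with $a'\ne a$ contains an index outside $\mathcal O$: in block $2j-1$ if $a_j'<a_j$, and in block $2j$ if $a_j'>a_j$.

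The vector equal to $\epsilon'$ on $\mathcal O$ and $1$ elsewhere is admissible. It has $v_a=\epsilon/100$, $1\le v_{a'}\le2J$ for $a'\ne a$, $\psi_{j,l}=1+\epsilon'$ and $\chi=2$. It therefore gives a point of $\mathcal R$ with $\Phi\le\{f(2)+o(1)\}N'\le N'/2$.

By \eqref{eq:coercive} and $N'\le e^L$, the function $\cL$ attains its minimum over $\mathcal R$ at some $\hat\Sigma$ with $\hat S\succeq e^{-C_1L}S_0$. The approximation by $\Phi$ thus applies to $\hat\Sigma$, and its filter variances $\hat g$ satisfy $\Phi(\hat g)\le N'$. Hence $f(v_G/\hat\sigma_G^2)\le1$ for every group. By the first fact above, there are absolute constants with
\begin{equation}\label{eq:pinned}
c\le\hat g_i\le C\qquad(i\notin\mathcal O).
\end{equation}

\emph{Step 4: the constraint is inactive.} Suppose that $v_a(\hat g)=\epsilon$. Replace $\hat g_i$ by $\epsilon'$ for $i\in\mathcal O$, and keep the other coordinates. By \eqref{eq:pinned}, the new vector is admissible, so it comes from a point of $\mathcal R$. The term of $\Phi$ belonging to $y_a$ changes by
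\[
-\log100+99y_a^2/\epsilon\le-4.
\]
By the two facts above, every other variance is at least $c$ before and after the replacement. Each changes by at most $2JN^{0.1}\epsilon$. The number of contrasts and their sum of squares are both at most $N^{1.1+o(1)}$, so the other terms change by at most $N^{-0.3+o(1)}$ in total. This contradicts the minimality of $\hat\Sigma$. Thus $v_a(\hat g)<\epsilon$, and $\hat\Sigma$ is a local minimizer of $\cL$ over $\cH$.

\emph{Step 5: the size of the error.} The indices $(1,m)$ and $(2,m)$ belong to $\mathcal O$. Hence $\chi=\psi_{1,0}+\psi_{1,m}-o(1)$ at $\hat\Sigma$, whereas all three variances equal one at the truth. One of them therefore differs from one by at least $1/4$. Its group contributes at least $cN'$ to $\Phi(\hat g)$ and to $\KL(\hat\Sigma)$. Since $\Phi=o(N')$ at the truth, both bounds follow.
\end{proof}

The two theorems locate the dimension at which the worst-case error becomes a power of $n$.

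\begin{corollary}\label{cor:dim}
Fix $A\ge2$. Consider correctly specified models $\cC=\cH$ on $n$ sites in $\R^{d_n}$, with arbitrary covariates, $\Delta/\delta\le n^A$ and $\Sigma_0\succeq Vn^{-A}I$.
\begin{enumerate}
\item If $d_n=o(\log n)$, then with probability tending to one, every stationary point has $\KL$ and $\cL-\min\cL$ at most $n^{o(1)}$.
\item If $d_n\ge\epsilon\log n$ for a fixed $\epsilon>0$, there are such models in which, with probability tending to one, both quantities exceed $n^{c(\epsilon)}$ at some local maximum, where $c(\epsilon)>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, apply Theorem~\ref{thm:upper} with $L=A\log n$. For the second, apply Theorem~\ref{thm:lower} with $L=\log n$ in dimension $\min(d_n,\lfloor L\rfloor)$. To reach exactly $n$ sites, append a line of sites with spacing $\delta$, each with its own indicator covariate. This leaves the contrasts unchanged and keeps $\Sigma_0\succeq I$ and $\Delta/\delta\le2n$.
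\end{proof}

\subsection{The Profile Likelihood}

The main estimator of \citet{SSBB} maximizes the profile log-likelihood $\ell_P(\Sigma)$, which is the Gaussian log-likelihood of $\Y$ maximized over $\beta$. Theorem~\ref{thm:upper} has no analogue for $\ell_P$. A tight cluster and one remote site suffice to show this. The proof is in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:ml}
Let $d=1$, let $\X$ be the column of ones, and take $s_i=(i-1)n^{-5}$ for $i<n$ and $s_n=1$. Let the grid consist of $\infty$ and a nonempty finite subset of $[1,3n^2]$, as the default grid of \citet{SSBB} does. Suppose $\Sigma_0=I+(n/\log n)K_{t_0}$ for a finite grid point $t_0$. With probability tending to one, the best pure-nugget fit $\hat\sigma^2I$ is a strict local maximum of $\ell_P$ over the nonnegative grid weights, and
\[
\ell_P(\Sigma_0)-\ell_P(\hat\sigma^2I)\ge n/\log^2n.
\]
\end{proposition}

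\section{Discussion}

In this paper, we determined the worst-case accuracy of stationary points of the restricted scale-mixture likelihood, up to the constant in the exponent. In the plane, under correct specification and polynomial dynamic range, the total error of every stationary point is at most $\exp\{O(\sqrt{\log n\log\log n})\}$ with high probability. Thus local optimization gives a nearly parametric divergence per site. Proposition~\ref{prop:ml} shows that restricting the likelihood is essential for this guarantee, which is a reason to prefer REML beyond its smaller bias.

The results have some limitations. The constants are large, so the bounds describe growth rates and are not numerical guarantees at the sample sizes of current applications. Theorem~\ref{thm:upper} assumes Gaussian data and says nothing about stationary points whose variance exceeds $V$. The designs in Theorem~\ref{thm:lower} are highly irregular and use nearly as many covariates as sites. We do not know the worst-case rate when the number of covariates is bounded, and we expect smaller errors on regular designs.

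\section{Appendix}

\subsection{Proofs for Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:fine}]
The function $z\mapsto\int_{[0,\infty)}\exp(-te^z)\,d\mu(t)$ is analytic and bounded by one on the strip $|\operatorname{Im}z|<\pi/2$. The off-diagonal entries of $\Sigma$ are its values at the points $\log\|\s_i-\s_j\|^2\in[0,2L]$. Each such point is within $1/2$ of an integer in $[0,2L+1]$. By Cauchy's estimate, all Taylor coefficients at these integers are bounded by one. Record the first $O(L)$ coefficients at each integer, and the total mass of $\mu$, to precision $e^{-O(L)}$. This determines all entries of $\Sigma$ to the required accuracy, and there are $e^{O(L^3)}$ possible records. Choose one member of $\cH$ for each record that occurs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
At the current iterate, let $\Sigma'$ attain \eqref{eq:dec}. Put
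\[
M=S^{-1/2}(S'-S)S^{-1/2}\succeq-I,\qquad z=S^{-1/2}y,\qquad G=z^\top Mz-\tr M.
\]
Then $\partial\cL(\Sigma)[\Sigma'-\Sigma]=-G/2$, so $G\ge2\Dec(\Sigma)$. Optimality of $\Sigma'$ along the segment from $\Sigma$ gives $G\ge\|M\|_F^2$. For $\lambda\le1/2$,
\[
2\{\cL(\Sigma^+)-\cL(\Sigma)\}\le-\lambda G+\lambda^2z^\top M^2(I+\lambda M)^{-1}z\le-\lambda G+2\lambda^2\|z\|^2G.
\]
Thus \eqref{eq:armijo} accepts a step of at least $1/\{8(1+\|z\|^2)\}$, and $\cL$ decreases by at least $\Dec(\Sigma)/\{16(1+\|z\|^2)\}$.

Now $\|z\|^2=Z^\top BZ$, and $\Psi=\|z\|^2-\log|B|$ equals $2\cL$ up to a constant. Initially $\Psi\le q_0+2nL$. By \eqref{eq:large}, we always have $\log|B|\le n\log\Lambda\le C_1nL+\|z\|^2/2$, and hence $\Psi\ge\|z\|^2/2-C_1nL$. Therefore $\|z\|^2$ at every iterate and the total decrease of $\cL$ are both at most $C(q_0+nL)$. It follows that at most $C(q_0+nL)^2$ iterations have $\Dec>1$.
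\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Put weight $(-1)^j\binom mj/M$ at $j+l/M$, for $0\le j\le m$ and $0\le l<M$. The absolute sum of the weights is $2^m$. With $\omega\sim N(0,2t)$, the variance of the weighted sum is
\[
\phi_0(t)=E\big[|2\sin(\omega/2)|^{2m}|A(\omega)|^2\big],\qquad A(\omega)=\frac1M\sum_{l=0}^{M-1}e^{i\omega l/M}.
\]
On $[\pi/3,\pi]$ we have $|2\sin(\omega/2)|\ge1$ and $|A(\omega)|\ge2/\pi$, so $\phi_0(1)\ge c$. Furthermore, $\phi_0(t)\le E\omega^{2m}\le(4mt)^m$ and
\[
\phi_0(t)\le4^mE|A(\omega)|^2\le\frac{4^m}{M}\sum_{l\in\mathbb Z}e^{-tl^2/M^2}\le4^m\big(M^{-1}+\sqrt{\pi/t}\big).
\]
Divide the weights by $\phi_0(1)^{1/2}$. The stated bounds hold once $m$ is large, and extend to $t=\infty$ by continuity. Monotonicity follows from the Fourier representation in Lemma~\ref{lem:scale} with $d=1$.
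\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ml}]
Let $\bar K_t$ be the rank-two matrix obtained by moving the first $n-1$ sites to the origin. Uniformly for $1\le t\le3n^2$, the entries of $K_t-\bar K_t$ are $O(n^{-4})$, so $\|K_t-\bar K_t\|=O(n^{-3})$.

Let $e=\Y-\bar Y\mathbf 1$, so that $\hat\sigma^2=\|e\|^2/n$. The residual $e_n$ is centered normal with variance of order $n/\log n$. Orthonormal contrasts within the cluster have covariance matrix $I+O(n^{-2})$ in operator norm. Hence $\|e\|^2=n+e_n^2+O_P(\sqrt n)$. Since $\mathbf 1^\top e=0$,
\[
e^\top K_te=2\{1-\exp(-t)\}e_n^2+o_P(1)=o_P(n),
\]
uniformly over the finite grid points.

At $\hat\sigma^2I$, the derivative of $-2\ell_P$ with respect to the weight of $K_t$ is $(\|e\|^2-e^\top K_te)/\hat\sigma^4$. With probability tending to one, this is positive at every finite grid point. By continuity, near this fit the likelihood strictly increases when any positive non-nugget weights are set to zero. Among pure-nugget models, $\hat\sigma^2$ is the unique maximizer. This proves strict local maximality.

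Finally, omit the common term $n\log(2\pi)$. Then
\[
-2\ell_P(\hat\sigma^2I)=n\log\hat\sigma^2+n=n+e_n^2\{1+o_P(1)\}+O_P(\sqrt n).
\]
The rank-two approximation gives $\log|\Sigma_0|=O(\log n)$. Evaluating the likelihood at the true $\beta$ therefore gives $-2\ell_P(\Sigma_0)\le n+O_P(\sqrt n)$. Since $e_n^2/(n/\log^2n)\to\infty$ in probability, the result follows.
\end{proof}

\end{document}
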